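\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Et}{E_{\rm trc}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Gallager--Style Formulas of Small Depth Cannot Approximate\\
the Error Exponent of the Typical Random\\ Fixed--Composition Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav's Lagrange--dual lower bound to the error exponent of the typical random
code (TRC) has five parameters for all alphabet sizes, at the price of replacing
the fixed--composition ensemble by the i.i.d.\ one. We show that no formula of
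this kind approximates the TRC exponent of a prescribed composition on all
channels. A formula may use any number of real parameters, arbitrary functions of
the letter probabilities, and sums or maxima over the alphabets nested to depth $d$,
but it may not refer to letters by name. For a nearly noiseless $K$--ary symmetric
channel with the uniform composition and a suitable mismatched metric, the TRC
exponent is positive almost up to rate $\ln K$, whereas no generally valid lower
bound of depth $d$ is positive beyond rate $2^{d+3}(1+\ln K)/K$. Under maximum
likelihood decoding, every fixed depth loses, on some channel, an arbitrarily
large factor throughout any given compact range of positive rates. Finally, on
channels with at most $K$ input and output letters in total, a bounded loss at all
rates, either additive or multiplicative, requires depth $\Omega(K/\ln^4K)$. This
is tight up to the logarithmic factor, since depth $K$ suffices for an exact formula.
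\end{abstract}

\section{Introduction}

The error exponent of the typical random code (TRC) is obtained by averaging the
logarithm of the error probability over an ensemble of codes. Following
Barg and Forney \cite{BF02} and Nazari {\it et al.} \cite{NAP14}, Merhav \cite{trc}
determined it for fixed--composition codes over a general discrete memoryless
channel (DMC). His expression is of the Csisz\'ar style: it calls for optimization
over distributions, whose dimension grows with the alphabets.

In a subsequent paper \cite{dual}, Merhav gave a Gallager--style lower bound,
made of four nested sums and five real parameters, whatever the alphabets may be.
To this end, he moved to the weaker i.i.d.\ ensemble, and remarked that keeping
the composition fixed would bring in many more parameters. The known
dual expressions for fixed--composition codes are in line with this remark. Those
for the random coding exponent \cite{SMG14}, the expurgated exponent
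\cite{SPMMG14} and, more recently, the TRC exponent \cite{CGF22}, all contain an
auxiliary function on the input alphabet, that is, one parameter per letter.

These derivations leave open whether the extra parameters are really needed.
One might hope to replace the auxiliary function by a good closed--form guess,
depending on a few real numbers, and thereby to improve the bound of \cite{dual}
to one that is exact, or at least close, for the ensemble of \cite{trc}.

In this paper, we prove that this is impossible. We define a broad class of
Gallager--style formulas, in which real parameters and scalar functions are free of
charge. The only resource is the {\it depth}, namely, the number of nested sums and
maxima over the alphabets. A parameter attached to an individual letter costs
one unit of depth. For formulas that lower bound the TRC exponent of a prescribed
composition on all channels of given alphabet sizes, we show the following.
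\begin{enumerate}
\item Under mismatched decoding, a formula of fixed depth may miss almost the
entire range of achievable rates. In our example, the TRC exponent is positive
almost up to $\ln K$, where $K$ is the alphabet size, while the range of rates where the
formula is positive shrinks to zero as $K$ grows.
\item Under maximum likelihood (ML) decoding, for every depth and every
$\epsilon>0$, there are a channel and a composition for which all formulas of that depth give at
most a fraction $\epsilon$ of the exponent, at all rates in $[\epsilon,1/\epsilon]$.
\item Under ML decoding, with at most $K$ letters in total and the uniform
composition, the worst--case loss is unbounded even at depth $cK/\ln^4K$, where $c>0$ is a
constant. Depth $K$ suffices for any quantity that is invariant under relabeling the
letters. Up to the logarithmic factor, the TRC exponent is therefore as hard to
express as any such quantity.
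\end{enumerate}

We are not aware of earlier lower bounds of this type for error exponents.
The closest results in information theory concern the
capacity--achieving input distribution, which in general has no algebraic solution
\cite{Liang08} and cannot be computed by a Turing machine \cite{BSP22}. They do
not restrict formulas that contain optimizations and arbitrary functions.

Our tools come largely from finite model theory. The game of Section \ref{game} is
due to Hella \cite{Hella96}, and the limitations of languages with sums and
arbitrary arithmetic were studied in \cite{HLNW01}. The comparison of a path with a
path plus a cycle is classical in that field, and the encoding of parity equations by
graphs is due to Cai, F\"urer and Immerman \cite{CFI92}. Layered parity
systems were used for depth lower bounds in \cite{BN16} and \cite{GLN23}. In our
system, the layers are replaced by random connections on all scales, an idea
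borrowed from the graphs of Erd\H{o}s, Graham and Szemer\'edi \cite{EGS75}.
The main task here is to produce channels that are hard to tell apart, and that
nevertheless have very different exponents.

The paper is organized as follows. Section \ref{nab} contains the notation, the
background and the definition of a formula. Section \ref{mrd} states and discusses the
results, and Section \ref{proofs} proves them.

\section{Notation and Background}
\label{nab}

\subsection{Notation}

Capital letters stand for random variables, lower case letters for their values,
and calligraphic letters for their alphabets, which are finite. Logarithms are natural
unless a base is shown. We write $\bE_Q$ and $I_Q$ for expectation and mutual
information under $Q$, $h_2$ for the binary entropy, $\calI\{\cdot\}$ for an indicator,
and $[t]_+=\max\{t,0\}$. A {\it coupling} is a distribution $Q_{XX'}$ whose two
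marginals are equal to the composition $P$. Intervals of indices consist of integers.

\subsection{Background}

A {\it setup} is a triple $S=(P,W,\tilde W)$, where $P$ is a distribution on $\calX$,
and $W$ and $\tilde W$ are DMCs from $\calX$ to $\calY$. All entries of $P$, $W$ and
$\tilde W$ are strictly positive throughout the paper. A code $\mathcal{C}_n$ of rate
$R>0$ has $e^{nR}$ codewords, drawn independently and uniformly from a type class
whose type tends to $P$, and it is used over $W$. Given the output $\mathbf{y}$,
the decoder picks message $m$ with probability proportional to
$\tilde W^\beta(\mathbf{y}|\mathbf{x}_m)$, where $\beta>0$ is fixed. The TRC exponent is
\[
\Et(R,S)=\lim_{n\to\infty}-\frac1n\bE\ln P_{\rm e}(\mathcal{C}_n).
\]
Let $g(Q_{XY})=\beta\bE_Q\ln\tilde W(Y|X)$, let
$D(Q)=\bE_Q\ln[Q_{Y|X}(Y|X)/W(Y|X)]$, and let
\[
\alpha(R,Q_Y)=\max_{\{Q_{\tilde X|Y}:\ Q_{\tilde X}=P,\ I_Q(\tilde X;Y)\le R\}}
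\left[g(Q_{\tilde XY})-I_Q(\tilde X;Y)\right]+R.
\]
We call $Q=Q_{XX'Y}$ {\it feasible} if $Q_{XX'}$ is a coupling and $I_Q(X;X')\le2R$.

\begin{theorem}[Merhav {\cite[Theorem 1]{trc}}]
\label{thm1}
\begin{equation}
\label{primal}
\Et(R,S)=\inf_{Q\ {\rm feasible}}\Big\{D(Q)+I_Q(X';X,Y)-R
+\big[\max\{g(Q_{XY}),\alpha(R,Q_Y)\}-g(Q_{X'Y})\big]_+\Big\}.
\end{equation}
\end{theorem}

For $\tilde W=W$ and $\beta=1$, the error probability of every code lies between that
of the ML decoder and twice that value \cite{LCV17}. The two decoders thus have the
same exponent, and we refer to this case as {\it ML decoding}.

\subsection{Gallager--Style Formulas}
\label{formulas}

An {\it expression} has input--letter variables, output--letter variables and real
variables, and takes values in $[-\infty,\infty]$. It is built by finitely many
applications of the following rules, which also define its depth.
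\begin{enumerate}
\item[(F1)] A real variable, $P(x)$, $W(y|x)$, $\tilde W(y|x)$, $\calI\{x=x'\}$ and
$\calI\{y=y'\}$ are expressions of depth zero.
\item[(F2)] If $F_1,\ldots,F_k$ are expressions and $\phi$ is an arbitrary function,
then $\phi(F_1,\ldots,F_k)$ is an expression. Its depth is the largest depth of the $F_i$.
\item[(F3)] The supremum or infimum of an expression over a real variable is an
expression of the same depth.
\item[(F4)] The sum, maximum or minimum of an expression over a letter variable is an
expression whose depth is larger by one. (A sum containing both $\infty$ and $-\infty$
is read as $-\infty$.)
\end{enumerate}
Constraints on the parameters can be imposed through (F2). A {\it formula}
$B(R,S)$ is an expression whose only free variable is $R$. Given the alphabet
sizes and $\beta$, the formula is {\it valid} if $B(R,S)\le\Et(R,S)$ for all $R>0$ and all
setups of these sizes. It is {\it valid for ML decoding} if this holds for $\beta=1$ and
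the setups with $\tilde W=W$. Different sizes may use different formulas.

The bound of \cite[Theorem 2]{dual} is a formula of depth four. It is valid in the
present sense because the i.i.d.\ ensemble is never better than the
fixed--composition ensemble \cite{trc}.

\section{Main Results and Discussion}
\label{mrd}

\subsection{Main Results}

In each theorem, the channel is chosen before the formula. The first one
concerns mismatched decoding.

\begin{theorem}
\label{thm2}
Let $d\ge1$ and $K>2^{d+3}$ be integers, and let $\epsilon>0$. There is a setup $S$, in
which $P$ is uniform and $W$ is a $K$--ary symmetric channel, such that for every $\beta\ge1$:
\begin{enumerate}
\item[(a)] $\Et(R,S)>0$ for all $0<R\le\ln K-\epsilon$.
\item[(b)] Every valid formula of depth at most $d$ satisfies $B(R,S)\le0$ for all
$R\ge2^{d+3}(1+\ln K)/K$.
\end{enumerate}
\end{theorem}

The other two concern ML decoding. Let $B_d^*(R,S)$ be the supremum of $B(R,S)$ over
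all formulas of depth at most $d$ that are valid for ML decoding. Note that $0\le B_d^*\le\Et$.

\begin{theorem}
\label{thm3}
For every $d\ge1$ and $\epsilon\in(0,1)$, there is a setup $S=(P,W,W)$ such that, under
ML decoding,
\[
B_d^*(R,S)<\epsilon\cdot\Et(R,S)\qquad\mbox{for all }R\in[\epsilon,1/\epsilon].
\]
\end{theorem}

\begin{theorem}
\label{thm4}
There is a constant $c>0$ such that the following holds for all sufficiently large $K$,
with $d=\lfloor cK/\ln^4K\rfloor$. There are alphabets with $|\calX|+|\calY|\le K$ and
$|\calX|\ge cK/\ln^2K$, setups $S^\eta=(P,W^\eta,W^\eta)$, $0<\eta<1$, with $P$ uniform,
and rates $R_0>R_1\ge\frac12\ln(|\calX|/7)$, such that under ML decoding, as $\eta\to0$:
\begin{enumerate}
\item[(a)] $\Et(R,S^\eta)-B_d^*(R,S^\eta)\to\infty$ for every $R\in(0,R_0)$.
\item[(b)] $B_d^*(R,S^\eta)/\Et(R,S^\eta)\to0$ for every $R\in[R_1,R_0)$.
\end{enumerate}
On the other hand, for all alphabet sizes, $\Et$ is equal to a formula of depth
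$|\calX|+|\calY|$.
\end{theorem}

\subsection{Discussion}

To get a feeling for Theorem \ref{thm2}, take $d=4$, the depth of the bound in
\cite{dual}, and $K=2^{20}$. The typical code has a positive exponent up to 13.86 nats,
which is essentially the capacity. Yet no valid formula of depth four, with any number
of real parameters, is positive at 0.002 nats. The composition here is the
capacity--achieving one. The proof also shows that the LM rate of mismatched decoding (see,
e.g., \cite{SMG14}) exceeds $\ln K-\epsilon$ in this example, while every
generally valid lower bound to it of depth $d$ is at most $2^{d+3}(1+\ln K)/K$.

Next, let us translate depth into a number of parameters. The usual dual
expression for fixed--composition codes at low rates has the form
\[
\sup_{\rho\ge1}\sup_{a(\cdot)}\Big\{-\rho\sum_xP(x)\ln\sum_{x'}P(x')
\Big[e^{a(x')-a(x)}\sum_y\sqrt{W(y|x)W(y|x')}\Big]^{1/\rho}-(2\rho-1)R\Big\}.
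\]
Suppose that $a(\cdot)$ is replaced by a closed--form guess of bounded depth, plus free
corrections at $k$ optimally chosen letters. The corrections can be written as
$t_1\calI\{x=x_1\}+\cdots+t_k\calI\{x=x_k\}$, with a maximization over all $x_i$ and $t_i$,
so the resulting depth is $k+O(1)$. By Theorem \ref{thm4}, a bounded loss requires
$k=\Omega(K/\ln^4K)$. The same bound applies to the number of steps of any iteration
for $a(\cdot)$ in which each step has bounded depth. This makes the remark of
\cite{dual} about additional parameters quantitative, and shows that it does not
depend on the way the dual is derived. There is no conflict with the result of
\cite{SMG14} that two auxiliary costs recover the fixed--composition random coding
exponent, since each of those costs is a whole function on $\calX$.

The rates in Theorem \ref{thm4}(a) cover, up to an interval of length at most $\frac12\ln7$,
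the range $0<R<\frac12\ln|\calX|$. Above that range, the constraint
$I_Q(X;X')\le2R$, which distinguishes the typical code from the ensemble average, is void.

Finally, we point out the limits of these results. They are worst--case statements,
and the matrices in the examples contain very small entries. The composition is
prescribed, and in Theorems \ref{thm3} and \ref{thm4} it is not claimed to be optimal.
The interval in Theorem \ref{thm4}(b) may be extremely short, whereas Theorem
\ref{thm3} gives a long interval at the cost of much larger alphabets. Letters
are accessible to a formula only through (F1). Some restriction of this kind is
necessary, since otherwise the digits of a single real parameter could encode the whole
function $a(\cdot)$. Nothing is claimed about running time or about the i.i.d.\
ensemble, and we do not know the correct power of $\ln K$ in Theorem \ref{thm4}.

\section{Proofs}
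\label{proofs}

For each theorem, we construct two setups, $S_0$ and $S_1$, on which all formulas of
depth at most $d$ agree, and such that the exponent of $S_1$ is much smaller than that
of $S_0$. A valid formula must then be loose on $S_0$.

\subsection{Bounds on the Exponent}

Let $\dB(x,x')=-\ln\sum_y\sqrt{W(y|x)W(y|x')}$, and let $\delta(r)$ be the minimum of
$\bE_Q\dB(X,X')$ over the couplings with $I_Q(X;X')\le r$. We abbreviate $g=g(Q_{XY})$
and $g'=g(Q_{X'Y})$. The following estimates are of a familiar kind
(cf.\ \cite{NAP14}, \cite{trc}).

\begin{lemma}
\label{bounds}
(a) $\Et(R,S)\ge\min\{D(Q)+[I_Q(X';Y)+[g-g']_+-R]_+\}$, where the minimum is over all $Q$
with $Q_X=Q_{X'}=P$.

\noindent(b) If $Q$ is feasible and $g'\ge g$, then $\Et(R,S)\le D(Q)+[I_Q(X';X,Y)-R]_+$.

\noindent(c) Under ML decoding, $|\Et(R,S)-\delta(2R)|\le R$.
\end{lemma}

\pf (a) The objective in (\ref{primal}) is at least $D(Q)+u$, where
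$u=I_Q(X';Y)-R+[\max\{g,\alpha\}-g']_+$. Clearly, $u\ge I_Q(X';Y)+[g-g']_+-R$. Also,
$u\ge0$. This is obvious if $I_Q(X';Y)>R$, and otherwise it follows from
$\alpha\ge g'-I_Q(X';Y)+R$.

(b) If $\alpha\le g'$, substitute $Q$ in (\ref{primal}). Otherwise, $\alpha>g$.
Keep $Q_{XY}$ and replace $X'$ by a variable $\tilde X$ that attains $\alpha$, with
$X$--$Y$--$\tilde X$ a Markov chain. The new distribution is feasible, because
$I(X;\tilde X)\le I(\tilde X;X,Y)=I(\tilde X;Y)\le R$. The last term of (\ref{primal})
becomes $R-I(\tilde X;Y)$, and so the objective equals $D(Q)$.

(c) For $\tilde W=W$ and $\beta=1$,
\begin{equation}
\label{bhatt}
D(Q)+I_Q(X';Y|X)+\frac{g-g'}2=\bE_Q\ln\frac{Q(Y|X,X')}{\sqrt{W(Y|X)W(Y|X')}}
\ge\bE_Q\dB(X,X'),
\end{equation}
with equality if $Q(y|x,x')\propto\sqrt{W(y|x)W(y|x')}$. The last term of (\ref{primal})
is at least $(g-g')/2$, which gives $\Et\ge\delta(2R)-R$. Conversely, by convexity,
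$\delta(2R)$ is attained by a symmetric coupling. Extend it so that (\ref{bhatt}) is an
equality. Then $g=g'$ by symmetry, and (b) yields
$\Et\le D(Q)+I_Q(X';Y|X)+[I_Q(X;X')-R]_+\le\delta(2R)+R$. \epf

\subsection{Indistinguishable Setups}
\label{game}

Consider the following game \cite{Hella96} on two setups with the same alphabet sizes.
In each round, one player, Duplicator, presents a bijection between the two input
alphabets and a bijection between the two output alphabets. The other player, Spoiler,
marks one letter of $S_0$ together with its image. Duplicator wins if, after every round,
corresponding marked letters satisfy the same equalities and have the same values of $P$,
$W$ and $\tilde W$. We write $S_0\equiv_dS_1$ if Duplicator has a winning strategy for
$d$ rounds.

\begin{lemma}
\label{agree}
If $S_0\equiv_dS_1$, then $B(R,S_0)=B(R,S_1)$ for every formula of depth at most $d$.
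Hence, if the formula is valid, $B(R,S_0)\le\Et(R,S_1)$.
\end{lemma}

\pf We prove the following claim by induction on the construction of an expression.
At a position from which Duplicator can win $k$ more rounds, an expression of depth at
most $k$ has the same value in both setups, provided that its free letter variables are set to
corresponding marked letters and its free real variables are set to equal values.
For (F1), this is the winning condition, and (F2) and (F3) clearly preserve the claim.
For (F4), let $\pi$ be Duplicator's next bijection on the relevant alphabet. For each letter
$a$, marking $(a,\pi(a))$ gives a position from which she can win $k-1$ rounds. Thus the
term indexed by $a$ in $S_0$ equals the term indexed by $\pi(a)$ in $S_1$. Since $\pi$ is
a bijection, the sums, maxima and minima agree. \epf

Duplicator's strategies will come from linear equations modulo 2. A {\it parity system}
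$\calL_b$, $b\in\{0,1\}$, consists of the equation $z_1=b$ and of homogeneous equations that
do not depend on $b$. Each equation involves one, two or three distinct variables.

The system is {\it triangular} if its variables can be ordered so that each variable
appears in a homogeneous equation whose other variables all precede it. In this case, the
homogeneous equations force all variables to vanish, and so $\calL_1$ has no solution.

A {\it query} names a variable or an equation. It is answered by giving a value to that
variable, or to all the variables of that equation, in agreement with the earlier answers.
The system is {\it $q$--evasive} if there is a strategy for answering any $q$ adaptive
queries, such that every equation of $\calL_1$ whose variables have all received values
is satisfied.

The simplest example is the {\it chain} of length $\ell$:
\[
z_1=b,\qquad z_v+z_{v+1}=0\quad(1\le v<\ell),\qquad z_\ell=0.
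\]

\begin{lemma}
\label{chain}
The chain of length $\ell=2^{q+2}$ is $q$--evasive.
\end{lemma}

\pf Maintain indices $i<j$, initially $1$ and $\ell$, and commit to $z=1$ on $[1,i]$ and
$z=0$ on $[j,\ell]$. A query that involves an uncommitted variable is contained in some
$\{v,v+1\}\subseteq[i,j]$. Replace $i$ by $v+1$, or $j$ by $v$, whichever leaves $j-i$
larger. The quantity $j-i+1$ is then at most halved, so it is still at least $4$ after $q$
queries. Hence no equation involves both a committed one and a committed zero. \epf

\subsection{Proof of Theorem \ref{thm2}}

Let $\ell=2^{d+2}$. The alphabet $\calX=\calY$ consists of the $2\ell$ {\it special} letters
$(v,t)$, $1\le v\le\ell$, $t\in\{0,1\}$, and of $K-2\ell$ {\it ordinary} letters. For
$b\in\{0,1\}$, draw the arcs $(v,t)\to(v+1,t)$, $v<\ell$, and one more arc,
$(\ell,0)\to(1,1-b)$. For $b=0$, the arcs form a single path through all special letters.
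For $b=1$, they form a cycle and a path, with $\ell$ letters each.

Choose $L>0$ with $-\ln(1/K+e^{-L})>\ln K-\epsilon/2$, and put $\Lambda=L+2\ell(K+1)L$. Define
\[
\mu_b(x,y)=\begin{cases}
0&x=y,\\
KL&y\to x\mbox{ is an arc},\\
-L&x\ne y\mbox{ and both letters are ordinary},\\
-\Lambda&\mbox{otherwise},
\end{cases}
\qquad
\tilde W_b(y|x)=\frac{e^{\mu_b(x,y)}}{\sum_{y'}e^{\mu_b(x,y')}}.
\]
Let $W$ be the $K$--ary symmetric channel with total error probability
$\eta=\min\{1/K,\epsilon/(4\Lambda)\}$, let $P$ be uniform, and let $S_b=(P,W,\tilde W_b)$.
We prove the theorem for $S=S_0$. When $Q_X=Q_{X'}$, we have
$g-g'=\beta\bE_Q[\mu_b(X,Y)-\mu_b(X',Y)]$, and this difference does not change if a function
of $x$ alone, or of $y$ alone, is added to $\mu_b$.

\medskip\noindent{\it The exponent of $S_0$.} Let $\varphi$ vanish on the ordinary letters, and
let it equal $i(K+1)L$ on the $i$--th letter of the path, $0\le i<2\ell$. The function
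$\mu(x,y)=\mu_0(x,y)-\varphi(x)+\varphi(y)$ vanishes on the diagonal and lies in
$[-2\Lambda,-L]$ elsewhere. Suppose that $D(Q)=0$ and $Q_X=Q_{X'}=P$. Then
$\bE_Q\mu(X,Y)\ge-2\Lambda\eta\ge-\epsilon/2$. Moreover, by the log--sum inequality,
\[
I_Q(X';Y)-\bE_Q\mu(X',Y)\ge-\max_y\ln\sum_{x'}P(x')e^{\mu(x',y)}\ge-\ln(1/K+e^{-L}).
\]
As $\beta\ge1$, it follows that $I_Q(X';Y)+[g-g']_+>\ln K-\epsilon$. Thus, for
$R\le\ln K-\epsilon$, the two terms in Lemma \ref{bounds}(a) cannot vanish together.
The minimum there is attained, and part (a) follows.

\medskip\noindent{\it The exponent of $S_1$.} Let $Q_{XY}=P\times W$, and generate $X'$ from $Y$
alone, as follows. If $Y$ is ordinary, $X'$ is uniform over the ordinary letters. If $Y$ lies
on the cycle, $X'$ is its successor. Otherwise, $X'=Y$. Then $X'$ is uniform, and
\[
\bE_Q\mu_1(X',Y)\ge\frac\ell K\cdot KL-L\ge L\ge\eta KL\ge\bE_Q\mu_1(X,Y),
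\]
so that $g'\ge g$. With $\gamma=2\ell/K$,
\[
I_Q(X;X')\le I_Q(X';X,Y)=I_Q(X';Y)=\gamma\ln K+(1-\gamma)\ln\frac1{1-\gamma}\le\gamma(1+\ln K).
\]
By Lemma \ref{bounds}(b), $\Et(R,S_1)=0$ for all $R\ge2^{d+3}(1+\ln K)/K$.

\medskip\noindent{\it The game.} Duplicator uses the same bijection on inputs and outputs. It
fixes the ordinary letters and maps $(v,t)$ to $(v,t+z_v)$, where $z_v$ is the answer that the
strategy of Lemma \ref{chain} would give if variable $v$ were queried next. When Spoiler
marks $(v,t)$, she makes that query. All marked letters are therefore shifted according
to one partial assignment, which obeys $z_v=z_{v+1}$, $z_\ell=0$ and $z_1=1$ wherever these
variables are assigned. Such a shift preserves equalities, arcs and non--arcs, and hence it
carries $\mu_0$ to $\mu_1$. The denominator of $\tilde W_b(y|x)$ depends only on whether $x$
is ordinary and on whether it has an incoming arc. The only special letter without one is
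$(1,b)$, so the denominator is preserved as well. Thus $S_0\equiv_dS_1$, and part (b) follows
from Lemma \ref{agree}. \epf

\subsection{From Parity Systems to Channels}
\label{graphs}

Given a parity system, define a graph $G_b$ as in \cite{CFI92}. It has two {\it variable
vertices} $(u,0)$ and $(u,1)$ for each variable $u$. It also has an {\it equation vertex} $(e,s)$
for each equation $e$ of $\calL_b$ and each assignment $s$ to the variables of $e$ that
satisfies $e$. The vertex $(e,s)$ is adjacent to $(u,s_u)$ for every variable $u$ of $e$.
The two graphs have the same number of vertices, and we let $P$ be uniform on them.

We will also need an {\it enlarged} version. Here every vertex is replaced by $N$
non--adjacent copies, copies of adjacent vertices are adjacent, and one isolated vertex is
added. The isolated vertex has probability $1-\gamma$, and the others share $\gamma$ equally.

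For either version, write $x\simeq x'$ if $x$ and $x'$ are equal or adjacent. Let the inputs be
the vertices, and let the outputs be the ordered pairs $(x,x')$ with $x\simeq x'$. A vertex $x$
appears in $2\deg(x)+1$ outputs. Define $S_b^\eta=(P,W_b^\eta,W_b^\eta)$ by
\[
W_b^\eta(y|x)=(1-\eta)\frac{\calI\{x\mbox{ appears in }y\}}{2\deg(x)+1}+\frac\eta{|\calY|}.
\]

\begin{lemma}
\label{lift}
If $d\ge1$ and the system is $(2d+1)$--evasive, then $S_0^\eta\equiv_dS_1^\eta$, in both versions.
\end{lemma}

\pf First consider the game played on the vertices, in which equality, adjacency and $P$ must be
preserved. For each variable and each equation, Duplicator takes the answer $z$ that would be
given if it were queried next, and maps $(u,t)$ to $(u,t+z_u)$ and $(e,s)$ to $(e,s+z)$.
In the enlarged version, she keeps the index of the copy and fixes the isolated vertex. Since the
answer to $e$ satisfies $e$ in $\calL_1$, this is a bijection from the vertices of $G_0$ to
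those of $G_1$. When a vertex is marked, she makes the corresponding query. All marked vertices are
shifted by one partial assignment, which preserves equality and adjacency. She thus
wins $2d+1$ rounds.

Now consider the game on the setups. Let $\pi$ be her current bijection in the vertex game, and let
$\pi_x$ be the one she would use after $x$ is marked. The map
$(x,x')\mapsto(\pi(x),\pi_x(x'))$ is a bijection of ordered pairs that preserves both $\simeq$
and its negation, so it restricts to a bijection of the outputs. She uses this map on the
outputs and $\pi$ on the inputs. Each round takes at most two rounds of the vertex game, and so at
least one round of that game always remains. Her bijection for that round maps the neighbors of
each marked vertex onto the neighbors of its image, so their degrees are equal.
The values of the channel are therefore preserved. \epf

Let $\Delta_b(r)$ be the minimum of $Q\{X\not\simeq X'\}$ over the couplings on $G_b$ with
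$I_Q(X;X')\le r$. Let $r_b$ be the minimum of $I_Q(X;X')$ over the couplings with
$Q\{X\not\simeq X'\}=0$, a set that contains the coupling $X'=X$. The function $\Delta_b$ is convex
and non--increasing, and $\Delta_b(r)>0$ if and only if $r<r_b$.

As $\eta\to0$, the sum $\sum_y\sqrt{W_b^\eta(y|x)W_b^\eta(y|x')}$ is bounded away from zero if
$x\simeq x'$, and it is $\Theta(\sqrt\eta)$ otherwise. Hence
$\dB(x,x')=\frac12\ln(1/\eta)\calI\{x\not\simeq x'\}+O(1)$. For a $(2d+1)$--evasive system,
Lemmas \ref{bounds}(c), \ref{agree} and \ref{lift} now give
\begin{equation}
\label{asym}
\Et(R,S_0^\eta)=\frac{\Delta_0(2R)}2\ln\frac1\eta+O(1),\qquad
B_d^*(R,S_0^\eta)\le\frac{\Delta_1(2R)}2\ln\frac1\eta+O(1).
\end{equation}
Here the graphs are fixed, and the $O(1)$ terms are uniform over bounded sets of rates.

\subsection{Proof of Theorem \ref{thm3}}

Take the chain of length $\ell=2^{2d+3}$. Before enlargement, $G_0$ consists of two paths, with
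$2\ell+1$ and $2\ell-1$ vertices, and $G_1$ consists of two paths with $2\ell$ vertices each.
Enlarge the graphs, choosing $\gamma>0$ so small that $h_2(\gamma)+\gamma\ln(4\ell)\le2\epsilon$.

The two paths of $G_1$ have perfect matchings. If $X$ is a copy of a vertex, let $X'$ be a uniformly
chosen copy of its partner, and if $X$ is the isolated vertex, let $X'=X$. This coupling shows that
$r_1\le h_2(\gamma)+\gamma\ln(4\ell)\le2\epsilon$, for every $N$.

The shorter path of $G_0$ contains $\ell$ pairwise non--adjacent vertices that have only $\ell-1$
neighbors. Let $U$ be the set of their copies. The probability of $U$ exceeds that of its
neighbors by $\gamma/(4\ell)$. Thus every coupling with $X\simeq X'$ gives probability at least
$\gamma/(4\ell)$ to the event $\{X=X'\in U\}$. Under $P\times P$, this event has probability at most
$1/N$. By the data processing inequality,
\[
r_0\ge\frac\gamma{4\ell}\ln N-\ln2,
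\]
which exceeds $2/\epsilon$ for large $N$. For all $R\in[\epsilon,1/\epsilon]$, we then have
$\Delta_1(2R)=0$ and $\Delta_0(2R)\ge\Delta_0(2/\epsilon)>0$. By (\ref{asym}), the setup $S_0^\eta$ has
the required property when $\eta$ is small enough. \epf

\subsection{Proof of Theorem \ref{thm4}}

A chain withstands only logarithmically many queries. We first show that {\it every}
triangular system separates the two exponents, without enlargement. We then construct a
triangular system that withstands almost linearly many queries.

The first step rests on the idea of frustration in spin systems. The dual of the coupling
problem turns out to have an interaction term for each equation, and only for $b=0$ can all these
terms be positive together.

\begin{lemma}
\label{frustration}
For a triangular system, with the graphs not enlarged, we have $r_0>r_1$, and
$\Delta_0(r)>\Delta_1(r)$ for all $0<r<r_0$.
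\end{lemma}

\pf Let $p=1/|\calX|$ and $\theta\in[0,1)$. On $G_b$, put $\kappa(x,x')=1$ if $x\simeq x'$, and
$\kappa(x,x')=\theta$ otherwise. Define
\[
\Phi_b(\theta)=\min_{\rm couplings}\ \sum_{x,x'}Q(x,x')\ln\frac{Q(x,x')}{p^2\kappa(x,x')}.
\]
Then $\Phi_b(0)=r_b$, and $\Phi_b(e^{-\lambda})=\min_{r\ge0}[r+\lambda\Delta_b(r)]$ for
$\lambda>0$. We claim that
\begin{equation}
\label{strict}
\Phi_0(\theta)>\Phi_1(\theta)\qquad\mbox{for all }\theta\in[0,1).
\end{equation}
This implies the lemma. Indeed, $\theta=0$ gives $r_0>r_1$, which settles the case $r\in[r_1,r_0)$.
For $0<r<r_1$, the convex function $\Delta_1$ has a supporting line at $r$ with a finite negative
slope, say $-1/\lambda$, and so
\[
r+\lambda\Delta_1(r)=\Phi_1(e^{-\lambda})<\Phi_0(e^{-\lambda})\le r+\lambda\Delta_0(r).
\]
We prove (\ref{strict}) in three steps.

\medskip\noindent{\it Step 1: passing to the dual.} For a positive function $a$ on the vertices of
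$G_b$, let
\[
F_b(a)=2p\sum_x\ln a(x)-\theta\Big[\sum_xa(x)\Big]^2-(1-\theta)\sum_{x\simeq x'}a(x)a(x'),
\]
where the last sum is over ordered pairs. Applying $Q\ln(Q/V)\ge Q-V$ with
$V(x,x')=\kappa(x,x')a(x)a(x')$ gives $\Phi_b(\theta)\ge1-2\ln p+F_b(a)$. The maximum of $F_b$ is
attained, since $F_b(a)\le\sum_x[2p\ln a(x)-(1-\theta)a^2(x)]$. At a maximizer, the stationarity
conditions say that $V$ is a coupling, and $Q=V$ gives equality. We obtain the standard duality of
matrix scaling,
\[
\Phi_b(\theta)=1-2\ln p+\max F_b.
\]
Let $a^*$ maximize $F_0$, and put $\sigma=\sum_xa^*(x)$. Define $H_b$ like $F_b$, but with
$[\sum_xa(x)]^2$ replaced by its tangent, $2\sigma\sum_xa(x)-\sigma^2$. Then $H_b\ge F_b$, and $H_b$
attains its maximum for the same reason as $F_b$. The function $H_0$ is concave in the variables
$\ln a(x)$, and at $a^*$ it has the same value and gradient as $F_0$. Hence $\max H_0=\max F_0$, and
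it suffices to prove that $\max H_1<\max H_0$.

\medskip\noindent{\it Step 2: eliminating the equation vertices.} No two equation vertices are
adjacent, so we may maximize over their values separately. If the values at the neighbors of such
a vertex sum to $t$, its contribution to $H_b$ is
\[
\psi(t)=\max_{w>0}\left[2p\ln w-2\theta\sigma w-(1-\theta)(w^2+2wt)\right].
\]
With $t_0=\theta\sigma/(1-\theta)$, the maximizer is
\[
w(t)=\frac12\left[\sqrt{(t+t_0)^2+4p/(1-\theta)}-(t+t_0)\right],
\]
which satisfies $w>0$, $w'<0$ and $w''>0$. Since $\psi'=-2(1-\theta)w$, we get
\begin{equation}
\label{signs}
(-1)^k\psi^{(k)}(t)>0\qquad\mbox{for }k=1,2,3\mbox{ and }t>0.
\end{equation}
Write $a(u,0)=c_u-m_u$ and $a(u,1)=c_u+m_u$, where $|m_u|<c_u$. The remaining terms of $H_b$,
which involve only variable vertices, are even in every $m_u$ and do not depend on $b$.
Consider an equation $e$ of $\calL_b$, with $k$ variables and right--hand side $b_e$, and put
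$c_e=\sum_{u\in e}c_u$. Its vertices contribute
\[
\sum_{s\in\{0,1\}^k}\frac{1+(-1)^{b_e+\sum_us_u}}2\ \psi\Big(c_e-\sum_{u\in e}(-1)^{s_u}m_u\Big).
\]
The part that comes from the constant $1$ is again even in every $m_u$ and independent of $b$. The
other part is a difference of order $k$. By the fundamental theorem of calculus, applied $k$ times,
it equals $(-1)^{b_e}\Omega_e\prod_{u\in e}m_u$, where
\[
\Omega_e(c,m)=\frac12\int_{[-1,1]^k}(-1)^k\psi^{(k)}\Big(c_e+\sum_{u\in e}m_ut_u\Big)\,dt.
\]
This function is smooth and even in every $m_u$, and it is positive by (\ref{signs}). In summary,
$\max H_b$ is the maximum, over the open set where all $|m_u|<c_u$, of
\[
\bar H_b(c,m)=H_{\rm even}(c,m)+\sum_e(-1)^{b_e}\Omega_e(c,m)\prod_{u\in e}m_u,
\]
where $H_{\rm even}$ is smooth, even in every $m_u$, and independent of $b$.

\medskip\noindent{\it Step 3: comparing the signs.} In $\calL_0$, all $b_e$ vanish. Therefore,
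\begin{equation}
\label{abs}
\bar H_b(c,m)\le\bar H_0(c,|m|),\qquad b=0,1,
\end{equation}
where the absolute value is taken coordinatewise. We claim that no coordinate of $m$ vanishes at a
maximizer of $\bar H_0$. By (\ref{abs}), we may assume that $m\ge0$. Suppose that $u$ is the first
variable in the triangular order with $m_u=0$. At this point,
\[
\frac{\partial\bar H_0}{\partial m_u}=\sum_{e\ni u}\Omega_e\prod_{u'\in e,\ u'\ne u}m_{u'}.
\]
All terms are non--negative, and the term of an equation whose other variables precede $u$ is
positive. This contradicts stationarity.

Now let $(c,m)$ maximize $\bar H_1$, and suppose that the two maxima are equal. By (\ref{abs}),
$(c,|m|)$ maximizes $\bar H_0$, so all $m_u$ are non--zero. Equality in (\ref{abs}) then forces
$(-1)^{b_e}\prod_{u\in e}m_u>0$ for every equation of $\calL_1$. This means that
$z_u=\calI\{m_u<0\}$ solves $\calL_1$, which is impossible. Hence $\max H_1<\max H_0$. \epf

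\begin{lemma}
\label{system}
For all large $\ell$, there is a triangular parity system with at least $\ell$ variables, and with
$O(\ell\ln^2\ell)$ variables and equations, which is $q$--evasive for some $q=\Omega(\ell/\ln^2\ell)$.
\end{lemma}

\pf {\it Step 1: the random sets.} Let $J=\lfloor\log_2\ell\rfloor$ and
$\nu=\lceil8\ln(3\ell(J+1))\rceil$. For each $v\in[1,\ell]$ and each {\it scale} $j\in[0,J]$, draw
$\nu$ {\it samples} uniformly from $(v,v+2^j]$, all draws being independent. Let $N(v)$ be the set
that consists of $v$ and all its samples, so that $|N(v)|\le\omega$, where $\omega=\nu(J+1)+1$.
Write $N(T)=\bigcup_{v\in T}N(v)$. Samples will be counted with multiplicity.

A set $A$ of integers is {\it light at} $(v,j)$ if $|A\cap(v,v+2^j]|\le2^j/16$. Let $h(v,A)$ be the
maximum, over the scales $j$ for which $A$ is light at $(v,j)$, of the number of samples of $v$ at
scale $j$ that lie in $A$. If there is no such scale, let $h(v,A)=0$. We claim that the samples can be
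fixed so that, for all $k\ge1$ and all sequences of distinct indices $v_1,\ldots,v_k\in[1,\ell]$,
\begin{equation}
\label{hits}
\sum_{i=1}^kh\big(v_i,N(\{v_1,\ldots,v_{i-1}\})\big)<\frac{\nu k}4.
\end{equation}
Indeed, for a fixed set $A$,
\[
\bE e^{h(v,A)}\le(J+1)\Big(1+\frac{e-1}{16}\Big)^\nu\le(J+1)e^{\nu/8}.
\]
Expose the samples of $v_1,\ldots,v_k$ in this order. By Markov's inequality, a given sequence violates
(\ref{hits}) with probability at most $[(J+1)e^{-\nu/8}]^k\le(3\ell)^{-k}$. The sum over all
sequences is at most $\sum_{k\ge1}3^{-k}<1$, which proves the claim.

\medskip\noindent{\it Step 2: the system.} For each $v\in[1,\ell]$, consider the {\it long equation}
\begin{equation}
\label{long}
\sum_{u\in N(v),\ u\le\ell}z_u=0.
\end{equation}
List its indices as $u_1,\ldots,u_k$, with $u_k=v$. Using new variables $z_{v,i}$, replace it by the
{\it block} of equations
\[
z_{v,1}=z_{u_1},\qquad z_{v,i}=z_{v,i-1}+z_{u_i}\quad(2\le i\le k),\qquad z_{v,k}=0.
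\]
These blocks, together with $z_1=b$, form a parity system of size $O(\ell\omega)=O(\ell\ln^2\ell)$.
It is triangular: take the blocks in the order $v=\ell,\ldots,1$, and within block $v$, use the
order $z_{v,1},\ldots,z_{v,k},z_v$.

Each query is associated with one index $v$: it names $z_v$, some $z_{v,i}$, or an equation of block
$v$, where the equation $z_1=b$ is associated with $v=1$. We will maintain a growing set $T$ that contains
$1$ and the indices of all queries so far. We will also maintain permanent values $z_u$, $u\in N(T)$,
with $z_1=1$, that satisfy (\ref{long}) for all $v\in T$. For $v\in T$, the variables $z_{v,i}$ are set
to the corresponding partial sums. This answers all queries. It violates no equation of $\calL_1$,
since every equation of block $v$ contains some $z_{v,i}$, which has a value only if $v\in T$.

\medskip\noindent{\it Step 3: the set $T$.} Let $q=\lfloor(\ell-1)/(64\omega)\rfloor-1$. Start with
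$T=\emptyset$, and treat $v=1$ as an additional first query. Upon a query with index $v\notin T$, add
$v$ to $T$. Then, as long as some $v'\notin T$ has $h(v',N(T))\ge\nu/2$, add $v'$ as well. Between queries,
we thus have
\begin{equation}
\label{closed}
h(v,N(T))<\nu/2\qquad\mbox{for all }v\notin T.
\end{equation}
Apply (\ref{hits}) to $T$, in the order of insertion. Each index that was added without being queried
contributes at least $\nu/2$, so such indices form less than half of $T$. Hence $|T|\le2(q+1)$ throughout.

For a finite set $A$ of positive integers, define its {\it frontier} by
\[
f(A)=\min\{r\ge1:\ |A\cap[1,r]|<r/32\}.
\]
The frontier does not decrease when $A$ grows, and $f(A)\le32|A|+1$. In particular,
$f(N(T))\le64(q+1)\omega+1\le\ell$. The minimality of $f=f(A)$ gives
\begin{equation}
\label{sparse}
|A\cap(v,f]|<(f-v)/32\qquad\mbox{for all }0\le v<f.
\end{equation}
Taking $v=f-1$, we see that $f\notin A$.

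\medskip\noindent{\it Step 4: the values.} We maintain the invariant that $z_u=1$ only if
$u\le f(N(T))$. In particular, indices beyond $\ell$ always receive the value zero. Suppose that a
query adds a set $U$ of indices to $T$. Let $A_0$ and $A$ be the sets $N(T)$ before and after
this query, and put $f=f(A)$.

For $v\in U$ with $v<f$, call the samples of $v$ at scale $j=\lfloor\log_2(f-v)\rfloor$ its
{\it candidates}. They lie in $(v,f]$. By (\ref{sparse}), the set $A$, and hence every subset of it, is
light at $(v,j)$. We claim that every non--empty set $U'\subseteq U\cap[1,f)$ contains an index $v$ that
has a candidate outside $A_0\cup N(U'\setminus\{v\})$.

To see this, suppose that every $v\in U'$ has at least $\nu/2$ candidates in $N(U'\setminus\{v\})$.
Order $U'$ uniformly at random. With probability at least $1/2$, each such candidate belongs to $N(v')$ for
some $v'$ that precedes $v$. The expected value of the left--hand side of (\ref{hits}) is then at
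least $\nu|U'|/4$, a contradiction. Thus some $v\in U'$ has fewer than $\nu/2$ candidates in
$N(U'\setminus\{v\})$. By (\ref{closed}), it also has fewer than $\nu/2$ candidates in $A_0$.
It has $\nu$ candidates in all, so the claim follows.

Apply the claim repeatedly, each time placing the index found last among those that remain. This orders
$U\cap[1,f)$ as $v_1,\ldots,v_k$, in such a way that each $v_i$ has a candidate
\[
p_i\notin A_0\cup N(\{v_1,\ldots,v_{i-1}\}).
\]
Set all variables in $A\setminus A_0$ to zero, except that $z_1=1$ at the first query. In that case,
$1\in A$ implies $f>1$, and no $p_i$ equals $1$, as $p_i>v_i$. Then, for $i=1,\ldots,k$, flip
$z_{p_i}$ if this is needed to satisfy the long equation of $v_i$. A flip affects neither the old values nor the
equations of $v_1,\ldots,v_{i-1}$. Since $p_i\le f$, the invariant is preserved.

The remaining indices $v\in U$ satisfy $v>f$, because $v\in A$ and $f\notin A$. All variables of their
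long equations lie beyond the frontier and are zero, so these equations hold too. The system is therefore
$q$--evasive. \epf

We can now complete the proof of Theorem \ref{thm4}. Take the system of Lemma \ref{system} and the graphs
of Section \ref{graphs}, without enlargement, and let $S^\eta=S_0^\eta$. Each equation gives at most four
vertices and twelve edges, so $|\calX|+|\calY|=O(\ell\ln^2\ell)$, while $|\calX|\ge2\ell$. Choose
$\ell=\Theta(K/\ln^2K)$ so that $|\calX|+|\calY|\le K$. If $c$ is small enough, then
$|\calX|\ge cK/\ln^2K$, and the system is $(2d+1)$--evasive for $d=\lfloor cK/\ln^4K\rfloor$.

Put $R_b=r_b/2$. Every edge has an endpoint of degree at most three, so the average degree is at most six.
For a coupling with $X\simeq X'$, Jensen's inequality then bounds the conditional entropy of $X'$ given $X$ by
$\ln7$. Thus $R_1\ge\frac12\ln(|\calX|/7)$. By Lemma \ref{frustration}, $R_0>R_1$, and
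$\Delta_0(2R)>\Delta_1(2R)$ for $0<R<R_0$. Moreover, $\Delta_1(2R)=0$ for $R\ge R_1$. Parts (a) and (b) now
follow from (\ref{asym}).

For the last assertion, take $|\calX|$ input variables and $|\calY|$ output variables. By (F2), there is an
expression of depth zero that equals $-\infty$ if two input variables or two output variables coincide, and
otherwise equals the right--hand side of (\ref{primal}), computed from $R$ and from the entries of $P$, $W$ and
$\tilde W$ at these variables. The exponent is invariant under relabeling, so the maximum of this expression over
all the letter variables is $\Et(R,S)$. Its depth is $|\calX|+|\calY|$. \epf

\end{document}
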